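# Near-Optimal Rates for Any Adversarially Rewired Deterministic MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial deterministic Markov decision processes (ADMDPs) with bandit feedback when the adversary controls the transitions as well as the losses. Dekel and Hazan proved a regret bound of $O(n^2mT^{2/3})$ for a fixed graph with $n$ states and $m$ edges, and asked whether the adversary can be allowed to influence the transitions. We let it rewire the graph $C$ times without notice. One polynomial-time algorithm, which is not told $C$, attains regret $\tilde O(nm^{1/3}(C+1)^{1/3}T^{2/3})$ against the best fixed policy for every $C$. We also show that regret $\tilde\Omega((C+1)^{1/3}T^{2/3})$ is unavoidable for every $C\le T$, even with five states and even if the rewiring times are announced.

## 1. Introduction

An agent that acts for a long time relies on knowing where its actions lead. Think of a shuttle that circulates in a rail yard according to a fixed rule. If one switch is thrown for a moment, the same rule may put the shuttle on another loop, where it stays for the rest of the day. A brief change in the dynamics can therefore alter the value of a policy permanently, and a learner who was elsewhere at the time sees nothing. This paper determines the cost of such changes, up to logarithmic factors and the dependence on the size of the graph.

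We start from the game of Dekel & Hazan (2013). A randomized player is given a horizon $T\ge2$, a directed graph $G=(\mathcal V,\mathcal E)$ with $n$ states and $m$ edges, and an initial state $v_0$. We take $G$ to be strongly connected, which is the case to which they reduce their problem. Let $\gamma$ be its period. Let $\mathcal V_t$ be the cyclic class in which every $t$-step walk from $v_0$ ends. If $G$ is aperiodic, then $\mathcal V_t=\mathcal V$ for all $t$.

We regard an edge as an action available at its tail, and we let the adversary move its head. A *wiring* is a function $h:\mathcal E\to\mathcal V$ that sends the edges leaving each class $\mathcal V_t$ into $\mathcal V_{t+1}$. For aperiodic $G$, every function is a wiring. A wiring is *proper* if the graph it defines is strongly connected with period $\gamma$. We write $h_0$ for the wiring of $G$ itself.

Before play begins, an oblivious adversary chooses losses $f_t:\mathcal E\to[0,1]$ and wirings $h_t$ for $t=1,\dots,T$. On step $t$ the player picks an edge $e_t$ leaving its current state, suffers $f_t(e_t)$, and moves to $h_t(e_t)$. It observes only this loss and this state. Step $t$ is an *intervention* if $h_t\ne h_{t-1}$ or if $h_t$ is improper. We denote the number of interventions by $C$. Thus a permanent move to another proper wiring counts once, and an arbitrary wiring used for a single step counts at most twice.

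A policy $\pi$ assigns an outgoing edge to each state. Let $e_1^\pi,\dots,e_T^\pi$ be the edges it takes from $v_0$ under the same wirings $h_1,\dots,h_T$. The regret is

$$R(T)=\mathbf E\Big[\sum_{t=1}^T f_t(e_t)\Big]-\min_\pi\sum_{t=1}^T f_t(e_t^\pi).$$

The case $C=0$ is the original ADMDP game. Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants, and a tilde also hides logarithms.

### 1.1. Related Work and Our Contribution

For $C=0$, Arora et al. (2012) obtained regret of order $T^{3/4}$, and Dekel & Hazan (2013) improved this to $O(n^2mT^{2/3})$. The exponent $2/3$ is optimal by the switching-cost lower bound of Dekel et al. (2014). Gan (2026) recently determined the exact logarithmic factor for bandits with switching costs. Dai et al. (2022) extended the $T^{2/3}$ rate to fixed stochastic transitions, assuming a state with a self-loop. Their algorithm takes exponential time, and its dependence on the graph is at least as good as ours, up to logarithms.

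Our main result removes the assumption that the transitions are fixed. A single polynomial-time algorithm guarantees, for all $C$ simultaneously,

$$R(T)=O\big(n\,(m\log 2m)^{1/3}\,(C+1)^{1/3}\,T^{2/3}\log^5T\big).$$

For $C=0$ the factor $\log^5T$ disappears, so the result contains the bound of Dekel and Hazan with a smaller coefficient (Theorem 5.1). The exponents of $C$ and $T$ are both optimal (Theorem 3.1). This answers the last open question of their paper.

Earlier work on changing transitions uses mixing or resets. Yu & Mannor (2009) and Abbasi-Yadkori et al. (2013) assume mixing, which makes a policy forget a past disturbance. Jin et al. (2023) and Schlisselberg et al. (2026) study episodic problems, where every episode starts afresh. In Jin et al. (2023) the amount of corruption enters the regret additively. Our lower bound shows that without mixing or resets it enters multiplicatively.

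The closest lower bound is that of Feige et al. (2017). They show that competing with stateful policies, whose states may be scrambled on every step, costs $\Omega(T/\log^{3/2}T)$. We adapt their random relabeling and multiscale noise across rounds, and we use the process of Dekel et al. (2014) within each round. A further device is needed to join the two, since between interventions our player can inspect every state and return to where it was.

Our algorithm uses the phased cycles of Dekel & Hazan (2013), the fixed-share forecaster of Herbster & Warmuth (1998), and paid observations as in label-efficient prediction (Cesa-Bianchi et al., 2005). Randomly scheduled exploration at many scales comes from nonstationary stochastic bandits (Auer et al., 2019; Wei & Luo, 2021). Zhang (2026) obtained optimal switching regret, up to logarithms, for oblivious bandits with an unknown number of switches. We borrow from that work the idea that gains on intervals can pay for a more aggressive tuning. Moving is free in that setting, and applying its bound to epochs of length $T^{1/3}$ gives order $\sqrt C\,T^{2/3}$ for $C$ switches. To reach $C^{1/3}$, we also adapt how often the player moves.

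## 2. Preliminaries

A strongly connected aperiodic graph on $n_0$ vertices has a walk of every length $s\ge n_0(n_0-1)$ between any two vertices (Denardo, 1977). Set $d=n^2$. We use the following consequence:

> Under any proper wiring and for any $s\ge d$, every state of $\mathcal V_t$ has an $s$-step walk to every state of $\mathcal V_{t+s}$.

To see this, apply Denardo's theorem to the $\gamma$-step graph on the smallest cyclic class, whose size is $n_0\le n/\gamma$. Entering this class and leaving it for the target take at most $2(\gamma-1)$ steps in total. The remaining number of steps is a multiple of $\gamma$. It is large enough because $\gamma n_0(n_0-1)+2(\gamma-1)\le n^2$.

We also fix the notation

$$\nu=2n\ln(2m),\qquad \kappa=md\nu,\qquad L=\lceil\log_2T\rceil+2 .$$

Note that $\nu\ge n$ and $e^{-L}\le 1/(4T)$. A *dyadic interval* is a set of integers of the form $(i2^j,(i+1)2^j]$.

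## 3. The Necessary Cost of Rewiring

The two conventions in our model exclude games in which learning is impossible. First, suppose that wirings could violate the cyclic classes. Take $\gamma=2$ and let $v_0$ have two outgoing edges. On step 1 the adversary redirects a random one of them back to $v_0$. Walks that begin with different edges then occupy opposite classes forever, so the adversary can force regret $(T-1)/2$ with $C=2$. Second, every improper step is counted because a disconnected wiring that stays in force can trap the player (Dekel & Hazan, 2013, Theorem 3.1).

Within the model, one might hope that interventions are cheap. A player who is on the trajectory of the best policy can remain there through every rewiring, simply by following that policy. The next theorem holds because the player cannot tell whether it is on that trajectory.

**Theorem 3.1.** *Let $G$ be the complete graph with self-loops on five states. For every $T\ge2$, every $0\le C\le T$ and every player, some oblivious adversary with at most $C$ interventions forces*

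$$R(T)=\Omega\big((C+1)^{1/3}T^{2/3}/\log^3T\big).$$

*This holds even if all wirings are proper and the player knows in advance the steps on which they may change.*

We prove this in the appendix.

## 4. An Algorithm for a Trusted Map

In this section the game lasts $M$ steps, where $8\kappa\le M\le T$, and the player's transitions follow a known proper wiring $g$, called its *map*. The comparator may jump between cycles an unknown number of times. These jumps model the interventions that the player does not notice. All losses after step $M$ are taken to be zero.

### 4.1. The Reduction

**Orbits and routes.** An *orbit* consists of an integer $r\le n$ and an $r$-periodic walk $w_1,w_2,\dots$ under $g$ in which the edge $w_t$ leaves $\mathcal V_{t-1}$. The number $N$ of orbits is at most $nm^n$. Hence $\ln(eN)\le\nu$ and $\ln(2TN)\le\nu L$.

A *route* $u$ assigns an orbit to each step, and $u_t$ is the edge that this orbit takes on step $t$. A route need not be a walk. Its *pieces* are the maximal intervals on which the orbit is constant. If $u$ has $s+1$ pieces, we put $\|u\|=1+sL$. On an interval of at most $2T$ steps there are at most $N(2TN)^s/s!$ such routes, so

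$$\sum_u e^{-\nu\|u\|}\le1. \tag{1}$$

**Epochs and probes.** A *rate* is a number $\alpha\in\{1/2,1/4,\dots\}$. For each rate define

$$\tau_\alpha=\frac d\alpha,\qquad \eta_\alpha=\frac{d}{m\tau_\alpha^2},\qquad b_\alpha=\frac{\nu}{\eta_\alpha}=\frac{\kappa}{\alpha^2}.$$

An *epoch* $E$ of rate $\alpha$ consists of $\tau_\alpha$ consecutive steps. At its start the player chooses an orbit $w$. Independently, it draws a *probe* $(s,e)$ uniformly from $E\times\mathcal E$. The probe is *valid* if $s$ is not among the first $d$ steps of $E$ and $e$ leaves $\mathcal V_{s-1}$.

The player takes $w_t$ on every step of $E$ except the first $d$ and, for a valid probe, those in $[s-d,s+d]$. For a valid probe it takes $e$ on step $s$. The gaps can be bridged by Section 2, and the player is off the orbit for at most $4d$ steps.

For a valid probe, set $\hat f_s(e)=m\tau_\alpha f_s(e)$. All other values of $\hat f$ in the epoch are zero. Write $f_E(u)=\sum_{t\in E}f_t(u_t)$, and define $\hat f_E(u)$ likewise. For every fixed route or orbit $u$,

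$$0\le\hat f_E(u)\le m\tau_\alpha,\qquad f_E(u)-d\le\mathbf E\hat f_E(u)\le f_E(u),\qquad \mathbf E\hat f_E(u)^2\le m\tau_\alpha^2 . \tag{2}$$

**Learners.** Each rate $\alpha$ has its own fixed-share learner, which is active only in epochs of that rate. Its prior on sequences of orbits starts from a uniform orbit. Before each later epoch it redraws the orbit uniformly with probability $1/(2T)$. The learner reweights each sequence by $\exp(-\eta_\alpha\times\text{its estimated loss so far})$. It samples $w$ from the resulting marginal $p_E$ for the current epoch.

For every route $u$, summing over any initial segment of this learner's epochs,

$$\sum_E\langle p_E,\hat f_E\rangle\le\sum_E\hat f_E(u)+b_\alpha\|u\|+\frac{\eta_\alpha}{2}\sum_E\langle p_E,\hat f_E^{\,2}\rangle . \tag{3}$$

Indeed, consider the sequence of orbits that $u$ uses at the probe times. It has the same estimated loss as $u$. If $u$ has $s+1$ pieces, its prior mass is at least $(eN)^{-1}(2TN)^{-s}\ge e^{-\nu\|u\|}$, since there are at most $2T$ epochs. Inequality (3) is then the usual exponential-weights bound, obtained from $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

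A learner of rate $\alpha$ thus pays $O(\alpha)$ per step and $Lb_\alpha$ per jump of the comparator. It remains to choose the rate without knowing the number of jumps.

### 4.2. The Schedule

Let $\epsilon_0$ be the smallest rate that is at least $(\kappa/M)^{1/3}$. There are at most $L$ rates $\alpha\ge\epsilon_0$, and $\tau_{\epsilon_0}\le M$. The algorithm proceeds in *phases* with base rates $\epsilon=\epsilon_0,2\epsilon_0,\dots,1/2$. All learners are reset when a phase begins.

A phase with base rate $\epsilon$ divides the remaining time into *cells* of $\tau_\epsilon$ steps, padding the last cell if necessary. It then draws a *schedule*. Consider each dyadic interval $I$ of cells with length less than $2^L$, and each rate $\alpha>\epsilon$. The pair $(I,\alpha)$ is *selected*, independently of the others, with probability

$$\frac{\epsilon}{L^2\alpha}.$$

The rate of a cell is the largest $\alpha$ for which some selected pair $(I,\alpha)$ covers the cell. If there is none, the rate is $\epsilon$. Each cell is played as a sequence of epochs of its rate.

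Let $t$ be the end of a cell. Write $F_t(u)$ and $\hat F_t(u)$ for the true and estimated losses of a route $u$ from the start of the phase through $t$. Let $\hat F_t^\alpha(u)$ be the part of $\hat F_t(u)$ that comes from epochs of rate $\alpha$. Let $W(t)$ be $d$ times the number of epochs of the phase through $t$. Define

$$A(t)=\min_u\big\{\hat F_t(u)+3b_\epsilon\|u\|\big\},\qquad B(t)=\sum_{\alpha\ge\epsilon}\min_u\big\{\hat F_t^\alpha(u)+b_\alpha\|u\|\big\},$$

$$\Gamma(t)=A(t)-B(t)+3W(t).$$

If $\epsilon<1/2$, the player begins the next phase at the first cell end with

$$\Gamma(t)\ge72\,\epsilon M .$$

We call this a *promotion*. The difference $A-B$ measures how much the learners save over a benchmark that pays for jumps at the slow rate $\epsilon$.

We will use two simple facts. First, $\sum_{\alpha\ge\epsilon}b_\alpha\le\frac43b_\epsilon$, so

$$B(t)\le\hat F_t(u)+\tfrac43b_\epsilon\|u\|\quad\text{for all }u,\qquad\text{and hence}\quad\Gamma(t)\ge0. \tag{4}$$

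Second, the expected rate of a cell is at most $\epsilon+L\cdot L\cdot\epsilon/L^2=2\epsilon$. The quantity $W$ adds up the rates of at most $2M$ steps, so

$$\mathbf E\max_tW(t)\le4\epsilon M. \tag{5}$$

The algorithm needs polynomially many arithmetic operations in $m$ and $T$. As in Dekel & Hazan (2013), the orbits with a given period and first state are the paths of a layered graph, and estimated losses add along these paths. Dynamic programming therefore minimizes, sums and samples over orbits on any time interval. A second dynamic program, over the time of the last jump or redraw, computes $A$ and $B$ and samples from $p_E$.

### 4.3. Regret Upper Bound

The next section will interrupt the algorithm, so we allow it to be stopped at the end of any cell. The decision to stop may depend on all random choices made so far, including the current schedule.

Fix a route $u^*$ with at most $S$ pieces. In the next three lemmas we condition on the history before a phase with base rate $\epsilon$. Let $\sigma$ be the time at which this phase ends for any reason. Let $R_\epsilon$ be the player's loss during the phase minus $F_\sigma(u^*)$.

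**Lemma 4.1.** $\mathbf ER_\epsilon\le\mathbf E\big[B(\sigma)+6W(\sigma)-F_\sigma(u^*)\big]$.

*Proof.* Whether an epoch is played is decided before its orbit and probe are drawn. By (2), the player's conditional expected loss in it is at most $\mathbf E\langle p_E,\hat f_E\rangle+5d$. Its contribution to the last term of (3) has conditional expectation at most $d/2$. Apply (3) to each learner with its minimizing route, and sum. □

The first bound shows that a promotion pays for the overhead of the next phase.

**Lemma 4.2.** $\mathbf ER_\epsilon\le3b_\epsilon\|u^*\|+36\epsilon M-72\epsilon M\cdot\Pr(\text{promotion})$.

*Proof.* We have $B+6W=A+9W-\Gamma$ and $A(\sigma)\le\hat F_\sigma(u^*)+3b_\epsilon\|u^*\|$. By (2) and optional stopping, $\mathbf E\hat F_\sigma(u^*)\le\mathbf EF_\sigma(u^*)$. By (4), $\Gamma(\sigma)$ is nonnegative, and it is at least $72\epsilon M$ upon promotion. The claim follows from Lemma 4.1 and (5). □

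The second bound shows that a phase whose rate is too low ends before it does much harm.

**Lemma 4.3.** *For every rate $\alpha>\epsilon$, we have $\mathbf ER_\epsilon=O(\Lambda)$, where*

$$\Lambda=9L^2Sb_\alpha+144L^2\alpha M+16L^4\alpha\kappa/\epsilon^3 .$$

*Proof.* Write $b=b_\epsilon$, $\eta=\eta_\epsilon$ and $p=\epsilon/(L^2\alpha)$, so that

$$\Lambda=9L^2Sb_\alpha+\tfrac2p\,(72\epsilon M+8L^2b).$$

Given the schedule, the probes are independent of one another and of the learners. We may therefore draw them for all cells, which defines $\Gamma(t)$ even for $t>\sigma$.

For each cell end $t$, let $\bar u^t$ attain

$$V(t)=\min_u\{F_t(u)+2b\|u\|\},$$

and put $\Delta(t)=V(t)-F_t(u^*)$. These quantities are deterministic. Let $t^*$ be the first cell end with $\Delta(t^*)\ge\Lambda$, or $\infty$ if there is none. At the first cell end $\Delta\le2b+\tau_\epsilon$, and $\Delta$ grows by at most $\tau_\epsilon\le b$ per cell. Hence

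$$\Delta(t)\le\Lambda+b\qquad\text{for all }t\le t^*. \tag{6}$$

We will show that $\sigma\le t^*$ with high probability.

*Concentration.* By (2), every epoch of the phase satisfies $\eta\hat f_E(u)\le1$ and $\eta\,\mathbf E\hat f_E(u)^2\le d$. Use $e^x\le1+x+x^2$ for $|x|\le1$. Conditionally on the schedule, for fixed $u$ and $t$, this gives

$$\mathbf E\,e^{\eta(\hat F_t(u)-F_t(u)-W(t))}\le1,\qquad \mathbf E\,e^{\eta(F_t(u)-\hat F_t(u)-2W(t))}\le1. \tag{7}$$

Recall that $\eta b=\nu\ge1$. Apply Markov's inequality to the first bound with $u=\bar u^t$, and use (4). Except with probability $Te^{-2L}$,

$$B(t)\le V(t)+W(t)+2Lb\qquad\text{at every cell end }t. \tag{8}$$

Now suppose that $t^*$ is finite. Until the last paragraph of the proof, all quantities are evaluated at $t^*$, and $\bar u=\bar u^{t^*}$. Sum the second bound in (7) against the weights in (1). Except with probability $e^{-2L}$, every route satisfies $\hat F(u)\ge F(u)-b\|u\|-2W-2Lb$, and so

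$$A\ge V-2W-2Lb. \tag{9}$$

*Splitting the advantage of $u^*$.* We partition the cells through $t^*$ into dyadic intervals. Each cell that meets several pieces of $u^*$ forms an interval by itself. The cells contained in a given piece are split into at most $2L$ dyadic intervals. If $s_I$ is the number of pieces that meet $I$, then $\sum_Is_I\le2LS+2S\le3LS$.

Let $g_I$ be the loss of $\bar u$ on $I$ minus the loss of $u^*$ on $I$. If $s_I=1$, substituting $u^*$ for $\bar u$ on $I$ adds at most two pieces. The optimality of $\bar u$ then gives $g_I\le4Lb$. If $s_I>1$, then $I$ is a single cell and $g_I\le\tau_\epsilon\le b$. Therefore

$$a_I=\max\{0,\;g_I-3Ls_Ib_\alpha\}$$

lies in $[0,4Lb]$, and

$$\Lambda\le\Delta=\sum_Ig_I+2b\|\bar u\|\le\sum_Ia_I+9L^2Sb_\alpha+2b\|\bar u\|. \tag{10}$$

Let $Y$ be the sum of $a_I$ over those intervals of the partition for which $(I,\alpha)$ is selected. These selections are independent and have probability $p$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbf Ee^{-Y/(4Lb)}\le e^{-\mathbf EY/(8Lb)}$. Except with probability $e^{-L}$, therefore,

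$$Y\ge\frac p2\sum_Ia_I-4L^2b. \tag{11}$$

*Bounding $B$ through the selected intervals.* Let $v$ equal $u^*$ on the intervals of the partition with $(I,\alpha)$ selected and $a_I>0$. Let it equal $\bar u$ elsewhere. Each substitution adds at most $s_I+1\le2s_I$ pieces.

In the definition of $B$, use $v$ for the rates at least $\alpha$ and $\bar u$ for the smaller rates. The two routes agree on every cell whose rate is below $\alpha$. Hence

$$B\le\hat F(v)+\tfrac43b\|\bar u\|+\tfrac83Lb_\alpha\sum_{I\text{ substituted}}s_I .$$

The route $v$ depends only on the schedule, so (7) applies to it. Except with probability $e^{-2L}$, we have $\hat F(v)\le F(v)+W+2Lb$. Since $F(v)=F(\bar u)-\sum_{I\text{ substituted}}g_I$, this yields

$$B\le F(\bar u)+\tfrac43b\|\bar u\|-Y+W+2Lb. \tag{12}$$

Combining (9)–(12), and using $p\le2/3$, we obtain

$$\Gamma\ \ge\ \tfrac23b\|\bar u\|+Y-4Lb\ \ge\ \frac p2\Big(\sum_Ia_I+2b\|\bar u\|\Big)-8L^2b\ \ge\ 72\epsilon M .$$

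*Conclusion.* The failure probabilities sum to at most $1/T$. Outside the failure event, $\sigma\le t^*$, so (6) and (8) give

$$B(\sigma)-F_\sigma(u^*)\le\Lambda+b+2Lb+W(\sigma).$$

On the failure event, (4) with a one-piece route gives $B(\sigma)\le2mM+2b$. This contributes at most $4b$ to the expectation. Lemma 4.1 and (5) now give $\mathbf ER_\epsilon\le\Lambda+28\epsilon M+O(Lb)=O(\Lambda)$. □

**Theorem 4.1.** *For every fixed route $u^*$ with at most $S$ pieces and every stopping rule as above, the expected regret against $u^*$ up to the stopping time is $O((\kappa S)^{1/3}M^{2/3}L^4)$. If $S=1$, it is $O(\kappa^{1/3}M^{2/3})$.*

*Proof.* The regret never exceeds $M$, so assume $8\kappa S\le M$. Let $\alpha$ be the smallest rate that is at least $(\kappa S/M)^{1/3}$. Then

$$Sb_\alpha\le\alpha M\le2(\kappa S)^{1/3}M^{2/3}.$$

Let $P_\epsilon$ be the probability that the phase with base rate $\epsilon$ is begun, with $P_1=0$. By Lemma 4.2, the phases with $\epsilon\ge\alpha$ contribute at most

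$$\sum_{\epsilon\ge\alpha}\big(3b_\epsilon\|u^*\|+36\epsilon MP_\epsilon-36(2\epsilon)MP_{2\epsilon}\big)\le4b_\alpha\|u^*\|+36\alpha M .$$

If $S=1$, then $\alpha=\epsilon_0$ and $\|u^*\|=1$, which proves the second claim. In general $\|u^*\|\le SL$, so this contribution is $O(L\alpha M)$.

There are at most $L$ phases with $\epsilon<\alpha$, and $\sum_{\epsilon\ge\epsilon_0}\kappa/\epsilon^3\le2M$. By Lemma 4.3, these phases contribute $O(L^3Sb_\alpha+L^4\alpha M)=O(L^4\alpha M)$. □

## 5. Extension to Arbitrary Rewiring

We return to the full game. The player keeps a proper map $g$, initially $h_0$. It is *surprised* on step $t$ if $h_t(e_t)\ne g(e_t)$.

Until it is surprised, the player performs *runs* of planned lengths $M=1,2,4,\dots$, with the last one truncated at time $T$. In a run with $M\ge8\kappa$, it starts a fresh copy of the algorithm of Section 4, renumbering the steps and the classes. In a shorter run it moves arbitrarily.

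A surprise ends the current run and starts a *survey*, which relearns the graph in the spirit of Ortner (2010). The player forgets its map and records the head of each edge it traverses. It repeatedly follows a shortest path of recorded edges to a state with an untried edge, and takes that edge. The survey ends when a record is contradicted or no untried edge is reachable. This takes at most $mn$ steps.

The survey *succeeds* if no record was contradicted and the records form a complete proper wiring. That wiring becomes the new map, and the runs restart from $M=1$. After a failure, another survey begins. No part of this algorithm uses $C$.

**Theorem 5.1.** *For every strongly connected $G$, the algorithm above runs in polynomial time. Against every oblivious adversary with $C$ interventions, it guarantees*

$$R(T)=O\big(n\,(m\log2m)^{1/3}\,(C+1)^{1/3}\,T^{2/3}\log^5T\big).$$

*If $C=0$, it guarantees $R(T)=O\big(n\,(m\log2m)^{1/3}\,T^{2/3}\big)$.*

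*Proof.* Fix a best policy $\pi$, and note that $\kappa^{1/3}=O(n(m\log2m)^{1/3})$.

*Surveys.* Suppose that a survey contains no intervention. The wiring is then constant and proper during it. When the survey ends, the states reachable through recorded edges have no untried edges, so by strong connectivity they include all states. The survey therefore succeeds and returns the current wiring. It follows that at most $C$ surveys fail.

It also follows that each surprise requires an intervention at or before it, and no earlier than the start of the last successful survey (or of the game). These time intervals are disjoint, so there are at most $C$ surprises. In total there are at most $2C$ surveys, and they cost at most

$$\min\{T,2mnC\}\le(2\kappa C)^{1/3}T^{2/3}.$$

*One run.* Condition on the history before a run of planned length $M$. Let $S-1$ be the number of interventions in its planned window. We claim that the expected regret against $\pi$ during the run obeys the bounds of Theorem 4.1. This is trivial if $M<8\kappa S$, so assume otherwise, and put $\tau=\tau_{\epsilon_0}$.

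Call a step *stale* if $h_t\ne g$. The other steps of the window form at most $S$ intervals. Within each of them, $\pi$ follows an orbit of $g$ after at most $n$ steps. Hence some fixed route $u^*$ with at most $S$ pieces agrees with $\pi$ except on stale steps and on at most $nS$ further steps.

Up to and including the step of a surprise, the player takes the same edges as in the game of Section 4. Stop that game at the end of the cell containing the surprise, or at the end of its last cell if there is none. This is a valid stopping rule, because the wirings are fixed in advance. Completing the cell changes the regret by at most $\tau$. So Theorem 4.1 applies, and it remains to count the stale steps.

The last cell has at most $\tau$ stale steps. Consider an epoch $E$ inside the window. Let it contain $D_E$ stale steps and $c_E$ interventions, and let $z_E$ be the number of valid probes $(s,e)$ with $h_s(e)\ne g(e)$. Under a constant stale wiring, any $\gamma$ consecutive steps after the first $d$ of the epoch offer such a probe. There are two cases.

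- If $c_E=0$ and $D_E>0$, the whole epoch is stale. Since $|E|\ge2d$, we have $z_E\ge\lfloor|E|/(2\gamma)\rfloor\ge|E|/(4\gamma)$.
- If $c_E\ge1$, splitting the epoch at the interventions gives $D_E\le d+\gamma(z_E+c_E+1)$.

In both cases $D_E\le4nz_E+3dc_E$.

Given that $E$ begins before any surprise, a surprise occurs in it with probability at least $z_E/(m\tau)$. A run has at most one surprise, so the sum of $z_E$ over these epochs has expectation at most $m\tau$. All corrections to Theorem 4.1 therefore total, in expectation, at most

$$4nm\tau+3dS+nS+2\tau=O(\kappa/\epsilon_0+\kappa S)=O\big((\kappa S)^{1/3}M^{2/3}\big).$$

This proves the claim.

*Summing over runs.* The runs form at most $C+1$ *stretches*, separated by surveys, with at most $L$ runs in each. If a stretch occupies $(a,a+\ell]$, its planned windows are disjoint and lie in $(a,a+2\ell]$. Thus the planned lengths satisfy $\sum_iM_i\le2T$.

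Suppose that step $t$ lies in planned windows of two stretches, which start after times $a<a'$. Then $t-a'\le(t-a)/2$. So each step lies in at most $L$ planned windows, and $\sum_iS_i\le2(C+1)L$. By Hölder's inequality, on every outcome,

$$\sum_iS_i^{1/3}M_i^{2/3}\le\big(2(C+1)L\big)^{1/3}(2T)^{2/3}.$$

Taking expectations proves the first bound. If $C=0$, there is a single stretch, every $S_i$ equals 1, and $\sum_iM_i^{2/3}=O(T^{2/3})$. The second part of Theorem 4.1 then gives the second bound. □

## 6. Conclusions

When the adversary may rewire a deterministic MDP $C$ times, the worst-case regret has order $(C+1)^{1/3}T^{2/3}$, up to logarithms and a polynomial factor in the size of the graph. One efficient algorithm attains this rate for all $C$, on every strongly connected graph.

We have not determined the powers of the logarithms or the best dependence on $n$ and $m$. In particular, our upper bound is trivial when $C$ is within a polylogarithmic factor of $T$. It would also be interesting to know whether the same rate holds when stochastic transition kernels change $C$ times.

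## References

Abbasi-Yadkori, Y., Bartlett, P., Kanade, V., Seldin, Y., and Szepesvári, C. Online learning in Markov decision processes with adversarially chosen transition probability distributions. In *NIPS*, 2013.

Arora, R., Dekel, O., and Tewari, A. Deterministic MDPs with adversarial rewards and bandit feedback. In *UAI*, 2012.

Auer, P., Gajane, P., and Ortner, R. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In *COLT*, 2019.

Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51(6), 2005.

Dai, Y., Luo, H., and Chen, L. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. In *NeurIPS*, 2022.

Dekel, O. and Hazan, E. Better rates for any adversarial deterministic MDP. In *ICML*, 2013.

Dekel, O., Ding, J., Koren, T., and Peres, Y. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*, 2014.

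Denardo, E. V. Periods of connected networks and powers of nonnegative matrices. *Mathematics of Operations Research*, 2(1):20–24, 1977.

Feige, U., Koren, T., and Tennenholtz, M. Chasing ghosts: Competing with stateful policies. *SIAM Journal on Computing*, 46(1):190–223, 2017.

Gan, C. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.

Herbster, M. and Warmuth, M. Tracking the best expert. *Machine Learning*, 32(2), 1998.

Jin, T., Liu, J., Rouyer, C., Chang, W., Wei, C.-Y., and Luo, H. No-regret online reinforcement learning with adversarial losses and transitions. In *NeurIPS*, 2023.

Ortner, R. Online regret bounds for Markov decision processes with deterministic transitions. *Theoretical Computer Science*, 411(29–30):2684–2695, 2010.

Schlisselberg, O., Lancewicki, T., and Mansour, Y. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.

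Wei, C.-Y. and Luo, H. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In *COLT*, 2021.

Yu, J. Y. and Mannor, S. Arbitrarily modulated Markov decision processes. In *CDC*, 2009.

Zhang, M. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## Appendix

*Proof of Theorem 3.1.* We construct a random oblivious adversary. It suffices to bound the expected regret of a deterministic player against it.

The construction has four hidden tracks. In each round exactly one of them is slightly worse than the rest. The unordered list of losses therefore carries no information about which track is best in the long run.

**Transitions.** Let the states be $0,1,2,3,4$, with $v_0=0$. Put

$$J=\min\{\lfloor C/2\rfloor+1,\lfloor T/2\rfloor\},\qquad \tau=\lfloor T/J\rfloor-1 .$$

Then $\tau\ge1$, $J\ge(C+1)/4$ and $J\tau\ge T/3$. There are $J$ *rounds*, each consisting of one *shuffle step* followed by $\tau$ *playing steps*. All losses vanish on shuffle steps and on leftover steps.

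Let $\beta_1,\dots,\beta_J$ be independent uniform permutations of $\{1,2,3,4\}$. *Track* $x$ occupies state $\beta_j(x)$ in round $j$. On the shuffle step of round $j\ge2$, every edge with original head $s\ne0$ is redirected to $\beta_j(\beta_{j-1}^{-1}(s))$. All other steps use $h_0$. Every wiring is proper, and there are at most $2(J-1)\le C$ interventions.

Our comparator is the policy that moves from $0$ to $\beta_1(1)$ and takes the self-loop at every other state. It remains on track 1.

**Slow noise.** Let $\ell=\lceil\log_2J\rceil+1$, $\lambda=1/(256\sqrt\ell)$ and $\rho=\lambda/\ell$. For each dyadic interval $I\subseteq[1,2^{\ell-1}]$, draw an independent $\xi_I$ with density proportional to $e^{-|\xi|/\lambda}$. Set $w_j=3/16+\sum_{I\ni j}\xi_I$.

Let $\phi$ be the projection onto $[1/8,1/4]$, and define a distribution $\theta_j$ on tracks by

$$\theta_j(1)=\phi(w_j-\rho),\qquad\theta_j(2)=\theta_j(3)=\phi(w_j),$$

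with the remaining mass on track 4. All four masses lie in $[1/8,5/8]$, and $\theta_j(1)$ is the smallest. Given $\xi$, draw tracks $U_j\sim\theta_j$ independently. Call $u_j=\beta_j(U_j)$ the *marked state* of round $j$.

**Fast noise and losses.** Let $k=\lfloor\log_2\tau\rfloor+1$ and

$$\delta=10^{-3}\min\big\{\rho/k,\ (\rho/(k^2\tau))^{1/3}\big\}.$$

Each round uses an independent copy of the process of Dekel et al. (2014):

$$Z_0=\tfrac12,\qquad Z_t=Z_{t^-}+\zeta_t\quad(1\le t\le\tau).$$

Here $t^-$ is $t$ with its lowest nonzero bit cleared, and the $\zeta_t$ are independent $N(0,1/(64k))$ variables. Thus $\operatorname{Var}Z_t\le1/64$. Let $[y]$ denote the projection of $y$ onto $[0,1]$. On playing step $t$ of round $j$, the loop at a state $s\ne0$ has loss $\frac12[Z_t+\delta\mathbb 1_{s=u_j}]$. Every other edge has loss 1.

**Extra information.** Let $s_{j-1}$ be the original head of the edge that the player takes on the shuffle step of round $j$. If that head is $0$, put $s_{j-1}=1$. We tell the player the state $a_j$ to which edges with original head $s_{j-1}$ lead on this step. At the end of the round we also reveal $u_j$ and the fast noise. This can only help the player.

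Let $X_j=\beta_j^{-1}(a_j)$ be the track that the player carries into round $j$. For $j\ge2$ it equals $\beta_{j-1}^{-1}(s_{j-1})$. Given $\xi$, the earlier rounds, $X_j$ and $a_j$, the other three tracks are arranged uniformly on the other three nonzero states.

**Step 1: the carried track is often wrong.** We show that $\Pr(X_j\ne1)\ge1/15$.

Condition on all the fast noise, and fix a transcript $(a_i,u_i)_{i<j}$. It determines $s_0,\dots,s_{j-1}$. The track $X_1$ is uniform, and for $i\ge2$ the state $a_i$ is uniform given the past. So the joint density of $\xi$, the transcript, and values $x_1,\dots,x_j$ of the carried tracks is a constant times the density of $\xi$ times $\prod_{i<j}q_i$. Here $q_i$ is the conditional probability of the pair $(u_i,x_{i+1})$. There are two cases.

- If $s_i=a_i$, then necessarily $x_{i+1}=x_i$. In this case $q_i=\theta_i(x_i)$ if $u_i=a_i$, and $q_i=(1-\theta_i(x_i))/3$ otherwise.
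- If $s_i\ne a_i$, then necessarily $x_{i+1}\ne x_i$. Each such track occupies $s_i$ with probability $1/3$. Given $\beta_i$, each nonzero state is marked with probability between $1/8$ and $5/8$. Hence $q_i\in[1/24,5/24]$.

Let $r\le j$ be the largest index such that $r=1$ or $s_{r-1}\ne a_{r-1}$. It depends only on the transcript. An outcome with $x_j=1$ has $x_r=\dots=x_j=1$. Replace these values by the smallest $y\in\{2,3\}$ different from $x_{r-1}$, taking $y=2$ if $r=1$. Also tile $[r,2^{\ell-1}]$ by at most $\ell$ dyadic intervals, and subtract $\rho$ from their variables $\xi_I$.

This lowers $w_i$ by $\rho$ exactly for $i\ge r$. For these $i$, the new $\theta_i(y)$ equals the old $\theta_i(1)$. Thus every $q_i$ is unchanged, except possibly $q_{r-1}$, which changes by a factor of at most 5. The density of $\xi$ changes by a factor of at most $e^{\ell\rho/\lambda}=e$. For each transcript, the transformation is injective and preserves Lebesgue measure. Therefore $\Pr(X_j=1)\le5e\Pr(X_j\ne1)$, which gives the claim.

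By Chebyshev's inequality, $\Pr(|w_j-3/16|>1/32)\le1/32$. So the event

$$\mathcal G_j=\{X_j\ne1,\ |w_j-3/16|\le1/32\}$$

has probability at least $1/30$. On this event, $\theta_j(x)\ge\theta_j(1)+\rho$ for every $x\ne1$.

**Step 2: searching within a round does not pay.** Condition on $\xi$, the earlier rounds, $X_j$ and $a_j$. Let $\vartheta(s)$ be the conditional probability that $u_j=s$. It equals $\theta_j(X_j)$ for $s=a_j$, and the average of the other three masses for the other nonzero states. Hence

$$\vartheta(s)\ge\theta_j(1)+\tfrac23\rho\,\mathbb 1_{\mathcal G_j}\qquad(s=1,2,3,4). \tag{13}$$

Let $I_t$ be the nonzero state at which the player most recently took a loop during playing steps $1,\dots,t$. If there is none, put $I_t=a_j$. After step $t$ we give the player $Y_t=Z_t+\delta\mathbb 1_{I_t=u_j}$, from which it can compute its loss. Let $Q$ be the number of playing steps on which its loss is 1. The state $I_t$ changes at most $Q$ times.

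Let $P_s$ be the law of $(Y_t)$ when $u_j=s$, and let $P_0$ be its law when no state is marked. Put $\chi_t=\mathbb 1_{I_t=s}$, $\chi_0=0$ and $Y_0=1/2$. Under $P_s$,

$$Y_t-Y_{t^-}=\zeta_t+\delta(\chi_t-\chi_{t^-}),$$

and $\chi_t$ is determined by earlier observations. The sequence $\chi$ changes at most $Q+1$ times. Each change time lies in at most $k$ of the intervals $(t^-,t]$, because those of equal length are disjoint. The chain rule for relative entropy and Pinsker's inequality give

$$\mathrm{KL}(P_s\|P_0)\le32k^2\delta^2(\mathbf E_sQ+1),\qquad \mathrm{TV}(P_s,P_0)\le4k\delta\sqrt{\mathbf E_sQ+1}. \tag{14}$$

Define $\psi(y)=\frac12([y]-[y-\delta])$, which lies in $[0,\delta/2]$. The regret in the round is at least

$$\frac Q2+\sum_t\psi(Y_t)\mathbb 1_{I_t=u_j}-\mathbb 1_{U_j=1}\sum_t\psi(Z_t+\delta). \tag{15}$$

We have $\psi(1-y)=\psi(y+\delta)$, and $Z_t$ is symmetric about $1/2$. Also $\Pr(|Z_t-1/2|\le1/4)\ge3/4$. Therefore

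$$\Psi:=\sum_t\mathbf E\psi(Z_t)=\sum_t\mathbf E\psi(Z_t+\delta)\ge\tfrac38\delta\tau .$$

Put $z=2k\delta^2\tau$. For $x\ge0$ we have $x/2-z\sqrt{x+1}\ge-z-z^2/2$. Together with (14), this gives

$$\mathbf E_s\Big[\frac Q2+\sum_t\psi(Y_t)\mathbb 1_{I_t=s}\Big]\ge\mathbf E_0\Big[\sum_t\psi(Y_t)\mathbb 1_{I_t=s}\Big]-z-\frac{z^2}2 .$$

The expectations on the right are nonnegative and sum over $s$ to $\Psi$. The subtracted term in (15) has expectation $\theta_j(1)\Psi$. By (13), the conditional expected regret in the round is at least

$$\tfrac23\rho\Psi\,\mathbb 1_{\mathcal G_j}-z-z^2/2 .$$

**Step 3: summing over rounds.** The choice of $\delta$ gives $z\le\rho\delta\tau/500$ and $z^2/2\le2\cdot10^{-9}\rho\delta\tau$. Since $\Pr(\mathcal G_j)\ge1/30$, each round has expected regret at least

$$\rho\delta\tau/120-z-z^2/2\ge\rho\delta\tau/200 .$$

The total is therefore at least $\rho\delta T/600$.

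Finally, $\rho=\Omega(\log^{-3/2}T)$, and $k$ is both $O(\tau^{1/3})$ and $O(\log T)$. Hence $\rho\delta=\Omega(\tau^{-1/3}/\log^3T)$. Since $\tau\le4T/(C+1)$, the theorem follows. □
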